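# Tangent Bundle Convolutional Learning on Rough Embeddings: A Sharp Threshold at $C^{1,1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent bundle neural networks are implemented on a cellular sheaf obtained by aligning the estimated tangent planes of a point cloud. We determine how far the smoothness assumption behind their convergence can be weakened. We keep the Riemannian manifold smooth, let its isometric embedding be only $C^{1,\alpha}$, and use shrinking neighborhoods that contain many more than $\log n$ of the $n$ samples. For $\alpha>1/2$, the Sheaf Laplacian converges spectrally to the Connection Laplacian, and networks with orthogonally equivariant Lipschitz non-linearities converge. For each $\alpha\le1/2$ and fixed kernels, every closed manifold of dimension at least two has an isometric embedding, in high codimension, on which convergence fails for all such neighborhood sizes, even with exact tangent planes. The smallest eigenvalue has exact order $s^{4\alpha-2}$, where $s$ is the largest neighborhood radius. For $\alpha<1/2$, the network degenerates into a node-wise perceptron. For $\alpha=1/2$, the spurious damping can exceed any prescribed constant. The scalar Laplacian of the same graph remains spectrally consistent.

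**Index Terms:** Tangent Bundle Neural Networks, Cellular Sheaves, Vector Diffusion Maps, Isometric Embeddings, Convex Integration

## I. Introduction

Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1] process vector fields on a manifold with filters of the Connection Laplacian, and stack these filters into Tangent Bundle Neural Networks (TNNs). To implement a TNN, they estimate a tangent plane at each sample and align neighboring planes by orthogonal matrices. Their Theorem 1 states that, for a smooth embedding, there is a sequence of scales along which the resulting sheaf network converges to the TNN.

The Connection Laplacian depends only on the metric, whereas the alignment uses the position of the tangent planes in the ambient space. A manifold can be wrinkled without being stretched. This leaves every continuous filter unchanged, but it changes the sheaf. We ask how much wrinkling the discretization tolerates, and whether a different choice of scales can compensate for it.

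### A. Related Works

The alignment procedure and its spectral consistency for smooth embeddings are due to Singer and Wu [2], [3]. When exact parallel transports are supplied, convergence is known for general vector bundles [4], and has recently been extended to networks on Hilbert bundles [5]. These results do not address transports computed from a non-smooth embedding.

Rough isometric embeddings go back to Nash [6]. In high codimension they can be constructed in $C^{1,\alpha}$ for every $\alpha<1$ [7]; see [8] for recent progress. The closest geometric work is by De Lellis and Inauen [9], extended by Cao and Inauen [10]. They prove that the ambient connection induces the Levi-Civita connection when $\alpha>1/2$. For $\alpha<1/2$, they construct embeddings for which this fails along a boundary or a prescribed hypersurface. A bound on the entire sheaf spectrum, valid for all bandwidths, calls for a defect near every point, in every direction and at every scale. We construct such a defect, also at $\alpha=1/2$. We do not settle the endpoint of their boundary problem.

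Several of our tools are borrowed. We use Nash's spirals [6], and distribute successive oscillations over different normal directions, an idea also used in [11]. Our positive result rests, as in [9], on the commutator estimate of [12], [13], followed by a variational argument in the style of [14]. Bounding a first eigenvalue through holonomy is in the spirit of [15], [16].

### B. Contributions

Our main contribution is an exactly isometric $C^{1,\alpha}$ map, for each $\alpha\le1/2$, whose local averages are strongly curved at all small scales. It yields a lower bound on the Sheaf Laplacian of any closed manifold of dimension at least two, suitably embedded in high codimension (Theorem 1). One embedding defeats all admissible graph and PCA radii, as well as all sufficiently accurate tangent estimators. We then prove that the order of this bound is optimal, and that spectral consistency holds for every $\alpha>1/2$ (Theorem 2).

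### C. Paper Outline

Section II fixes the setting, and Section III states the results. Section IV contains the construction, and Section V concludes. The two theorems are proved in the Appendix.

## II. Preliminary Definitions

### A. Manifolds, Filters and Networks

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with uniform probability measure $\mu$. Its Connection Laplacian is $\Delta$, and $0\le\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $-\Delta$.

**Definition 1 (Isometric Embedding).** For $0<\alpha\le1$, a $C^{1,\alpha}$ isometric embedding is an injective map $\iota:\mathcal M\to\mathbb R^p$ whose differential is $\alpha$-Hölder and satisfies $d\iota^Td\iota=I$. We write $P=d\iota\,d\iota^T$ for the tangent projector.

**Definition 2 (Filters and Networks).** A frequency response is a continuous function $\hat h$ on $[0,\infty)$ with a finite limit $\hat h(\infty)$. Its filter is $\mathbf h(\Delta)=\hat h(-\Delta)$. A network $\Psi(\Delta,\cdot)$ is a fixed finite stack of layers
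$$F^u_{l+1}=\sigma\Big(\sum_q\mathbf h_l^{u,q}(\Delta)F^q_l\Big),$$
where $\sigma:\mathbb R^d\to\mathbb R^d$ is Lipschitz and acts on each fiber. We call $\sigma$ equivariant if it commutes with $O(d)$, so that its action does not depend on a choice of bases.

This class contains the Lipschitz lowpass filters and the FIR filters $\sum_jh_je^{j\Delta}$ of [1].

### B. Discretization in the Space Domain

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$. We fix two kernels, both positive on $[0,1)$ and zero on $(1,\infty)$. The graph kernel $k$ is continuous on $[0,1]$, and the PCA kernel $K$ is Lipschitz on $[0,\infty)$. The radii $r$ and $\rho$ below are $\sqrt{\epsilon_n}$ and $\sqrt{\epsilon_{\rm PCA}}$ in [1].

**Definition 3 (Approximated Tangent Spaces).** Each sample carries an orthonormal basis $O_i\in\mathbb R^{p\times d}$ of a plane with projector $\hat P_i$. We allow two choices.

- **(P1) Local PCA.** The plane is the top $d$-dimensional eigenspace of $\sum_jK(|D_j|/\rho)D_jD_j^T$, where $D_j=\iota(x_j)-\iota(x_i)$.
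- **(P2) Accurate planes.** The planes are arbitrary subject to $\max_i|\hat P_i-P(x_i)|=o(r^\alpha)$ in probability. In this case we set $\rho=0$.

**Definition 4 (Admissible Scales).** Deterministic radii are admissible if $r\to0$ and $nr^d/\log n\to\infty$, and if the same holds for $\rho$ under (P1). We put $s=\max\{r,\rho\}$.

Thus (P2) includes the exact planes, and every estimator with uniform error $O((\log n/n)^{\alpha/d})$.

**Definition 5 (Sheaf Laplacian).** Put $w_{ij}=k(|\iota(x_i)-\iota(x_j)|/r)$, $\deg(i)=\sum_jw_{ij}$ and $\tilde w_{ij}=w_{ij}/(\deg(i)\deg(j))$. Let $O_{ij}$ be the orthogonal polar factor of $O_i^TO_j$. For $f\in(\mathbb R^d)^n$,
$$(\Delta_nf)_i=\frac{2k_0}{k_2r^2}\,\frac{\sum_j\tilde w_{ij}(O_{ij}f_j-f_i)}{\sum_j\tilde w_{ij}},$$
where $k_0=\int_{\mathbb R^d}k(|z|)\,dz$ and $k_2=\int_{\mathbb R^d}k(|z|)z_1^2\,dz$.

This is the operator of [1], with the kernel normalization made explicit. We denote the eigenvalues of $-\Delta_n$ by $\lambda_1^n\le\lambda_2^n\le\cdots$. Signals are sampled by $(\Omega_nF)_i=O_i^Td\iota F(x_i)$ and measured by $\|f\|^2=n^{-1}\sum_i|f_i|^2$.

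## III. The Smoothness Threshold

By Nash's smooth embedding theorem [17], we may regard $\mathcal M$ as a smooth submanifold of some $\mathbb R^N$ with the induced metric.

**Theorem 1 (Lower Bound).** Fix $\mathcal M\subset\mathbb R^N$, the kernels, $0<\alpha\le1/2$ and $\Gamma>0$. There is a $C^{1,\alpha}$ isometric embedding $\iota:\mathcal M\to\mathbb R^{N+6N^2}$, arbitrarily $C^1$-close to the inclusion, such that
$$\mathbb P\big(\lambda_1^n\ge\Gamma s^{4\alpha-2}\big)\to1$$
for both (P1) and (P2), and for every admissible sequence of scales.

*Proof.* See Appendix B. ∎

**Theorem 2 (Sharpness).** Let $\iota$ be any $C^{1,\alpha}$ isometric embedding of $\mathcal M$, with $0<\alpha\le1$. Use (P1) or (P2) with admissible scales.

1. For each $j$ there is $C_j$ such that $\mathbb P\big(\lambda_j^n\le C_j(1+s^{4\alpha-2})\big)\to1$.
2. If $\alpha>1/2$, then $\lambda_j^n\to\lambda_j$ in probability for each $j$. For continuous inputs and equivariant $\sigma$, also in probability,
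$$\|\Psi(\Delta_n,\Omega_nF)-\Omega_n\Psi(\Delta,F)\|\to0 .$$
3. For every $\alpha>0$, the scalar operator obtained by replacing $O_{ij}$ with $1$ converges to the Laplace–Beltrami operator in the sense of item 2, with any Lipschitz scalar non-linearity.

*Proof.* See Appendix C. ∎

**Corollary 1 (Collapse of the Network).** Take the embedding of Theorem 1 with $\Gamma>\lambda_1$, and any admissible scales.

1. Let $\hat h(\lambda)=(1+\lambda)^{-2}$, and let $F$ be a unit-norm first eigenfield. With probability tending to one,
$$\|\mathbf h(\Delta_n)\Omega_nF-\Omega_n\mathbf h(\Delta)F\|\ge(1+\lambda_1)^{-2}-(1+\Gamma)^{-2}-o(1).$$
2. Let $\alpha<1/2$. On continuous inputs, every discretized network differs by $o(1)$ in probability from the node-wise network in which each filter is replaced by the scalar $\hat h(\infty)$. This holds for any Lipschitz $\sigma$ and any choice of bases.

*Proof.* By Appendix A, $\Delta_n$ is self-adjoint for a norm equal to $(1+o(1))\|\cdot\|$. Hence
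$$\|\mathbf h(\Delta_n)-\hat h(\infty)I\|\le(1+o(1))\sup_{\lambda\ge\lambda_1^n}|\hat h(\lambda)-\hat h(\infty)|.$$
Item 1 follows because $\|\Omega_nF\|\to1$. For item 2, the right side tends to zero, and we induct over the layers. ∎

**Remark 1.** The filter in item 1, with $\sigma$ the identity, satisfies assumptions A1–A3 of [1, Theorem 1]. For admissible scales, that theorem therefore cannot be extended to $C^{1,1/2}$ embeddings, even for the round sphere. For $\alpha<1/2$, every lowpass filter tends to zero, and an FIR filter retains only its tap $h_0$.

**Remark 2.** On our embedding, some loops of size $s$ rotate vectors by an angle of order $s^{2\alpha}$, whereas the true curvature contributes only $O(s^2)$. Every vector field then pays energy $(s^{2\alpha}/s)^2$ per unit of squared norm. The difficulty is to produce these loops everywhere and at every scale without changing the metric.

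## IV. An Isometry with Curved Averages at Every Scale

Throughout this section, $0<\alpha\le1/2$. We construct a rough isometric embedding of all of $\mathbb R^N$, and later restrict it to $\mathcal M$.

### A. Construction

Let $\Xi$ consist of the $N^2$ vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i<j$. With $\gamma=1/(2N-1)$, we have $\gamma\sum_\xi\xi\xi^T=I$. The matrices $\xi\xi^T$ span the symmetric matrices, so we can fix linear functionals with $E=\sum_\xi\ell_\xi(E)\xi\xi^T$ for all symmetric $E$.

Write $\mathbb R^{N+6N^2}=\mathbb R^N\oplus\mathcal B_0\oplus\mathcal B_1\oplus\mathcal B_2$, where each block is a copy of $\mathbb C^\Xi$ and block indices are read modulo 3. Let $u_{q,\xi}(t)$ be the unit circle $e^{\mathrm it}$ in coordinate $\xi$ of $\mathcal B_q$.

For a large integer $\Lambda$ and $0<a\le\Lambda^{-4}$, set
$$\nu_q=\Lambda^q,\qquad a_q=a\nu_q^{-\alpha},\qquad\varphi(x)=\prod_{i=1}^N(2+\cos x_i).$$
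Put $\varphi_2=1$, and $\varphi_q(x)=\varphi(\nu_{q-2}x)$ for $q\ge3$. The model wrinkle of generation $q$ is
$$W_q^\circ(x)=\frac{a_q}{\nu_q}\sqrt\gamma\,\varphi_q(x)\sum_\xi u_{q,\xi}(\nu_q\xi\cdot x).$$
Its slowly varying envelope $\varphi_q$ will create the curvature.

Let $\mathcal P(\nu)$ denote the $2\pi$-periodic trigonometric polynomials with frequencies of norm at most $\nu$. On this space, Bernstein's inequality gives $\|\nabla^jf\|_\infty\le C_j\nu^j\|f\|_\infty$. In the next two proofs, $C$ and $O(\cdot)$ are uniform in $\Lambda$, $a$ and $q$.

**Proposition 1 (Rough Isometry).** Let $U_1(x)=\sqrt{1-a_2^2}\,(x,0)$. For all large $\Lambda$, there are $W_q\in\mathcal P(3\nu_q)$, $q\ge2$, with
$$|W_q-W_q^\circ|\le\Lambda^{-\alpha/4}\frac{a_q}{\nu_q},\qquad\operatorname{dist}(W_q,\mathcal B_q)\le\Lambda^{-3}\frac{a_q}{\nu_q},\tag{1}$$
such that $U=U_1+\sum_{q\ge2}W_q$ is a $C^{1,\alpha}$ isometric embedding of $\mathbb R^N$. Its differential is within $Ca$ of the inclusion and has Hölder seminorm at most $Ca$.

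*Proof.* We construct $U_q=U_{q-1}+W_q$ satisfying (1) and
$$dU_q^TdU_q=I-a_{q+1}^2(\varphi_{q+1}^2I+E_q),\qquad|E_q|\le\Lambda^{-1/4}.\tag{2}$$
For $q=1$, (2) holds with $E_1=0$. Suppose the construction has reached $q-1$. Define positive amplitudes by
$$b_\xi^2=\gamma(\varphi_q^2-\Lambda^{-2\alpha}\varphi_{q+1}^2)+\ell_\xi(E_{q-1}).$$
Then $b_\xi=\sqrt\gamma\varphi_q+O(\Lambda^{-\alpha/2})$ and $b_\xi^2\in\mathcal P(C\nu_{q-1})$.

Let $\Pi$ be the normal projector of $U_{q-1}$, and let $\Pi_0$ project onto the sum of the three blocks. By (1), Bernstein's inequality and the chain rule, $|\Pi-\Pi_0|\le Ca$ and, for $j\ge1$,
$$|\nabla^jdU_{q-1}|+|\nabla^j\Pi|\le C_ja_{q-1}\nu_{q-1}^j,\qquad|\nabla^jb_\xi|\le C_j\nu_{q-1}^j.$$

Let $\mathsf S$ be a fixed smooth even Fourier cutoff, equal to one near zero and rescaled to have support in the ball of radius $\nu_q/2$. It is bounded on $L^\infty$, and $\|\mathsf Sf-f\|_\infty\le C\nu_q^{-3}\|\nabla^3f\|_\infty$. Set
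$$\hat W=\frac{a_q}{\nu_q}\sum_\xi(\mathsf Sb_\xi)\,u_{q,\xi}(\nu_q\xi\cdot x),\qquad W_q=(\mathsf S\Pi)\hat W.$$
Then $W_q\in\mathcal P(3\nu_q)$ and $W_q=\hat W+O(aa_q/\nu_q)$. This proves (1) for large $\Lambda$.

We also have $dW_q=d\hat W+O(aa_q)$. Distinct circles lie in orthogonal planes, and $u\cdot u'=0$ on each circle. Therefore
$$dW_q^TdW_q=a_q^2\Big(\sum_\xi b_\xi^2\xi\xi^T+O(\Lambda^{-2})\Big).\tag{3}$$

It remains to bound $dU_{q-1}^TdW_q$. Replacing $\mathsf S\Pi$ by $\Pi$ costs $O(a_{q-1}a_q\Lambda^{-3})$. By normality,
$$\partial_iU_{q-1}\cdot\partial_j(\Pi\hat W)=-\partial_{ij}U_{q-1}\cdot\Pi\hat W=-\partial_{ij}U_{q-1}\cdot\hat W+O(aa_q^2).$$
The vector $\hat W$ lies in $\mathcal B_q$, a block not used by generations $q-1$ and $q-2$. By (1), the component of $\nabla^2U_{q-1}$ in this block is at most
$$C(a_{q-3}\nu_{q-3}+\Lambda^{-3}a_{q-1}\nu_{q-1}).$$
Thus $|dU_{q-1}^TdW_q|\le Ca_q^2\Lambda^{-3(1-\alpha)}$. Together with (3), this gives
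$$|E_q|\le C\Lambda^{2\alpha}(\Lambda^{-2}+\Lambda^{-3(1-\alpha)})\le C\Lambda^{-1/2},$$
which closes the induction.

Finally, $\sum_qa_q\le Ca$ and $\sum_qa_q\min\{1,\nu_qt\}\le Cat^\alpha$. These sums give the bounds on $dU$, and (2) gives $dU^TdU=I$. The map is injective because $dU$ is uniformly close to the inclusion. ∎

### B. Curvature of the Averages

Local PCA turns out to average the embedding against the probability density
$$\kappa_1(z)\propto\int_{|z|}^\infty tK(t)\,dt,\qquad z\in\mathbb R^d.$$
This density is $C^{1,1}$, with $\nabla\kappa_1\propto-zK(|z|)$. Put $\kappa_t=t^{-d}\kappa_1(\cdot/t)$, and let $\kappa_0$ be the Dirac mass.

**Proposition 2 (Persistent Curvature).** If $\Lambda$ is large in terms of $N,d,\alpha,K$, there are $c,s_0>0$ and $L\ge1$ with the following property. Take any $x_0\in\mathbb R^N$, any $d$-dimensional subspace $T$, and any orthonormal $\zeta_1,\zeta_2\in T$. For $s<s_0$, let $\kappa=\kappa_t*\kappa_{t'}$ on $T$, with $s/16\le t\le s$ and $0\le t'\le s$. Put $V=U(x_0+\cdot)|_T$, $V_\kappa=\kappa*V$ and
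$$Q=\partial_{11}V_\kappa\cdot\partial_{22}V_\kappa-|\partial_{12}V_\kappa|^2,$$
where $\partial_i$ differentiates along $\zeta_i$. Then $|Q(y)|\ge cs^{2\alpha-2}$ for some $y\in T$ with $|y|\le Ls$.

*Proof.* We work on the plane spanned by $\zeta_1,\zeta_2$. Define the $2\times2$ matrix $R_{ij}=\delta_{ij}-\partial_iV_\kappa\cdot\partial_jV_\kappa$. Differentiation gives
$$\mathcal LR:=\partial_{22}R_{11}-2\partial_{12}R_{12}+\partial_{11}R_{22}=2Q.\tag{4}$$
Since $U$ is isometric, $R(y)$ is the covariance matrix of $(\partial_1V,\partial_2V)(y+z)$ for $z\sim\kappa$.

*Step 1: selecting a generation.* Write $\operatorname{sd}(X)$ for the standard deviation of $X(x_0+y+z)$. It is a seminorm bounded by $C\min\{\|X\|_\infty,s\|\nabla X\|_\infty\}$. Hence $\operatorname{sd}(dW_j)\le Cv_j$, where $v_j=a_j\min\{1,\nu_js\}$.

Put $\theta=\alpha/16$, and choose $q$ such that
$$\Lambda^{\theta-\alpha}\le\nu_qs<\Lambda^{1+\theta-\alpha}.$$
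For small $s$ we have $q\ge4$. For $i\ge0$, this choice gives
$$v_{q+1+i}\le\Lambda^{-\theta-i\alpha}v_q,\qquad v_{q-1-i}\le\Lambda^{\theta-i(1-\alpha)}v_q.\tag{5}$$

*Step 2: computing the covariance.* For $|j-q|\le1$, freeze the envelope and set
$$X_j(x)=\sqrt\gamma\,a_j\varphi_j(x_0+y)\sum_\xi u'_{j,\xi}(\nu_j\xi\cdot x)\,\xi^T.$$
Three terms contribute to $\operatorname{sd}(dW_j-X_j)$:

- The difference $W_j-W_j^\circ$ contributes $O(\Lambda^{-\alpha/4}v_j)$, by (1) and Bernstein's inequality.
- Differentiating the envelope contributes $O(\Lambda^{-2}v_j)$.
- Freezing it contributes $O(a_j\nu_{j-2}s)=O(\Lambda^{\theta-\alpha}v_j)$.

Using (5) for the other generations, we find that $X=X_{q-1}+X_q+X_{q+1}$ satisfies
$$\operatorname{sd}(X)\le C\Lambda^\theta v_q,\qquad\operatorname{sd}(dU-X)\le C\Lambda^{\theta-\alpha/4}v_q.$$
All circles occurring in $X$ lie in mutually orthogonal planes. Consequently,
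$$R(y)=\sum_{|j-q|\le1}\varphi_j(x_0+y)^2B_j+O(\Lambda^{-\alpha/8}v_q^2),\tag{6}$$
with the constant matrices
$$B_j=\gamma a_j^2\sum_\xi\big(1-\hat\kappa(\nu_j\xi_T)^2\big)\bar\xi\bar\xi^T.$$
Here $\hat\kappa$ is the characteristic function of $\kappa$, $\xi_T$ is the projection of $\xi$ on $T$, and $\bar\xi=(\xi\cdot\zeta_1,\xi\cdot\zeta_2)$.

Since $\kappa_1$ is an even, compactly supported density, $1-\hat\kappa(\xi)^2$ is comparable to $\min\{1,s|\xi|\}^2$ on $T$. Every unit vector in the plane has inner product of modulus at least $N^{-1/2}$ with some $\mathbf e_i\in\Xi$. It follows that
$$C^{-1}v_j^2I\preceq B_j\preceq Cv_j^2I.$$

Now rescale $y$ by $\nu_{q-2}$. The term $j=q+1$ in (6) is $O(\Lambda^{-2\theta}v_q^2)$. On a disc of fixed radius $L_0$, the term $j=q-1$ is constant up to $O(L_0\Lambda^{2\theta-1}v_q^2)$. Thus, on that disc,
$$v_q^{-2}R(y/\nu_{q-2})=\text{const}+\varphi(x'+y)^2B+O_{L_0}(\Lambda^{-\alpha/8}),\tag{7}$$
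where $x'=\nu_{q-2}x_0$ and $C^{-1}I\preceq B\preceq CI$.

*Step 3: excluding cancellation.* The function $\varphi$ is non-constant on every line. Indeed, in $t\mapsto\varphi(x+tv)$, the top frequency $\sum_i|v_i|$ has a non-zero coefficient.

The operator $\psi\mapsto\mathcal L(\psi B)$ is elliptic with constant coefficients. By Liouville's theorem, it cannot annihilate the bounded non-constant function $\varphi(x'+\cdot)^2$. So some $\chi\in C_c^\infty(\mathbb R^2)$ satisfies
$$\int\chi\,\mathcal L\big(\varphi(x'+\cdot)^2B\big)>1.$$
This condition is open in $(x'\bmod2\pi,\zeta_1,\zeta_2,B)$, and these parameters range over a compact set independent of $\Lambda$. Finitely many functions $\chi$ therefore suffice. Choose $L_0$ so that the disc contains their supports.

For large $\Lambda$, (4), (7) and integration by parts give
$$2v_q^{-2}\nu_{q-2}^{-2}\int\chi(y)\,Q(y/\nu_{q-2})\,dy\ge\tfrac12.$$
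Once $\Lambda$ and $a$ are fixed, $v_q\asymp s^\alpha$ and $\nu_{q-2}\asymp s^{-1}$. The claim follows. ∎

## V. Conclusions

For admissible scales, the sheaf discretization of tangent bundle filters is consistent on all $C^{1,\alpha}$ isometric embeddings of a smooth closed manifold exactly when $\alpha>1/2$. At and below this exponent, it can dissipate signals at a rate unrelated to the intrinsic geometry, while scalar filters on the same graph converge. Our examples have high codimension and depend on the kernels. Whether the same failure occurs for surfaces in $\mathbb R^3$ remains open.

## Appendix

### A. Common Estimates

**Sampling.** Choose $\eta=o(r)$, and also $\eta=o(\rho)$ under (P1), with $n\eta^d/\log n\to\infty$. The Voronoi cells of a maximal $\eta/2$-separated set have diameter at most $\eta$ and measure of order $\eta^d$. By Chernoff's inequality, with probability tending to one, every cell contains $1+o(1)$ times its expected number of samples.

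Dividing each cell equally among its samples gives a partition into sets $\mathcal C_i\subset B(x_i,\eta)$ with $n\mu(\mathcal C_i)=1+o(1)$ uniformly. We write $\bar x=x_i$ for $x\in\mathcal C_i$. From now on we work deterministically on this event, including in it the error bound of (P2) when relevant.

Ambient and geodesic distances have ratio $1+o(1)$ at small scales. Kernel sums are therefore uniformly convergent Riemann sums, and $\deg(i)=(1+o(1))nr^dk_0/\operatorname{vol}\mathcal M$. The operator $-\Delta_n$ is self-adjoint for the probability weights proportional to $\sum_j\tilde w_{ij}$, which equal $(1+o(1))/n$. Its quadratic form is
$$\mathcal E_n(f)=\frac{\operatorname{vol}\mathcal M}{k_2n^2r^{d+2}}\sum_{i,j}(1+o(1))\,w_{ij}\,|f_i-O_{ij}f_j|^2.\tag{8}$$
Changing the bases $O_i$ conjugates $\Delta_n$, so we may choose them freely.

**Lemma 1 (Commutator [12], [13]).** Let $V$ be a $C^{1,\alpha}$ map on a Euclidean domain. Let $\kappa$ be a probability density supported in $B(0,2s)$, with $\|\nabla\kappa\|_1\le C/s$. Put $V_\kappa=\kappa*V$ and $R=\kappa*(dV^TdV)-dV_\kappa^TdV_\kappa$. Then
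$$|dV_\kappa-dV|+s|\nabla^2V_\kappa|\le Cs^\alpha,\qquad|R|+s|\nabla R|\le Cs^{2\alpha}.$$

*Proof.* Subtracting a constant matrix from $dV$ changes none of these quantities. Subtract its value at the point of evaluation, and put all derivatives on $\kappa$. ∎

We use this lemma together with the Christoffel identity for $h_{ij}=\partial_iV_\kappa\cdot\partial_jV_\kappa$:
$$2\,\partial_lV_\kappa\cdot\partial_{ij}V_\kappa=\partial_ih_{jl}+\partial_jh_{il}-\partial_lh_{ij}.\tag{9}$$

**Lemma 2 (Estimated Planes).** Let $J(x)=\int_{T_x\mathcal M}\kappa_\rho(z)\,d(\iota\circ\exp_x)(z)\,dz$. Uniformly in $i$, and in $j$ with $\operatorname{dist}(x_i,x_j)\le2r$,
$$|\hat P_i-P(x_i)|\le Cs^\alpha,\qquad(I-\hat P_i)J(x_i)=o(s^\alpha),\qquad|\hat P_i-\hat P_j|\le Crs^{\alpha-1}.$$
The constant depends only on the dimensions, $K$, and a bound for the Hölder seminorms of $d(\iota\circ\exp_x)$ near zero.

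*Proof.* Under (P2) the claims are immediate. Under (P1), define $\hat P(x)$ by local PCA at an arbitrary $x\in\mathcal M$. Write $A=d\iota(x)$ and $x_j=\exp_xz_j$, so that $D_j=Az_j+O(\rho^{1+\alpha})$.

Let $\langle\cdot\rangle$ be the sum with weights $K(|D_j|/\rho)$, multiplied by a constant such that $\langle z_jz_j^T\rangle=I+o(1)$. Then $\langle1\rangle=O(\rho^{-2})$. The tangential, mixed and normal blocks of $\Sigma=\langle D_jD_j^T\rangle$ are $I+o(1)$, $O(\rho^\alpha)$ and $O(\rho^{2\alpha})$. The spectral gap gives $\hat P=P+O(\rho^\alpha)$.

By min–max, the bottom $p-d$ eigenvalues are $O(\rho^{2\alpha})$, so $(I-\hat P)\Sigma A=O(\rho^{2\alpha})$. Since $(I-\hat P)D_j$ and $A^TD_j-z_j$ are both $O(\rho^{1+\alpha})$,
$$(I-\hat P)\langle D_jz_j^T\rangle=O(\rho^{2\alpha}).$$
Write $D_j=Jz_j+e(z_j)$, where $e(z)=\iota(\exp_xz)-\iota(x)-Jz$. On $B(0,2\rho)$, the function $e$ is $O(\rho^\alpha)$-Lipschitz. Integration by parts and the definition of $\kappa_\rho$ give $\int K(|z|/\rho)e(z)z^Tdz=0$. Hence $\langle e(z_j)z_j^T\rangle=o(\rho^\alpha)$, which proves the second claim.

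If $r\ge\rho$, the third claim follows from the first. Otherwise, move $x$ along a unit-speed geodesic. Almost everywhere, the kernel weights have derivative $O(1/\rho)$, and $(I-\hat P)\dot D_j=O(\rho^\alpha)$. Thus $(I-\hat P)\dot\Sigma=O(\rho^{\alpha-1})$. By the spectral gap, the derivative of $\hat P$ obeys the same bound, and we integrate. ∎

### B. Proof of Theorem 1

We first take $\iota=U|_{\mathcal M}$ and prove that $\lambda_1^n\ge cs^{4\alpha-2}$, with $c$ **independent of the submanifold** $\mathcal M\subset\mathbb R^N$. Near zero, the Hölder seminorm of $d(U\circ\exp_x)$ exceeds that of $dU$ by at most one. So $\mathcal M$ affects only the $o(\cdot)$ terms below and how large $n$ must be.

Fix $x_0\in\mathcal M$, and put
$$T=T_{x_0}\mathcal M,\qquad V=U(x_0+\cdot)|_T,\qquad A=dV(0),\qquad G=(I-AA^T)\,d(\kappa_\rho*V).$$
For matrices of equal size, let $\omega(X,Y)=X^TY-Y^TX$. For a cyclic sequence $X=(X_l)$, define
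$$\mathcal A(X)=\sum_l\omega(X_l,X_{l+1}),\qquad\operatorname{TV}(X)=\sum_l|X_{l+1}-X_l|.$$
The sum $\mathcal A$ is unchanged by adding a constant to $X$, or by inserting a path traversed forward and then backward. Summation by parts gives
$$|\mathcal A(X)-\mathcal A(X')|\le2\max_l|X_l-X'_l|\,\big(\operatorname{TV}(X)+\operatorname{TV}(X')\big).\tag{10}$$

*Step 1: a loop for every direction.* We claim that for each unit $\zeta_1\in T$ there is a closed polygon $0=z_0,\dots,z_m=0$ in $B(0,2Ls)$, with $3\le m\le Cs/r$ and steps of length at most $r/8$, such that
$$\big|\mathcal A\big((G(z_l))_l\big)\zeta_1\big|\ge cs^{2\alpha}.\tag{11}$$

Choose a unit $\zeta_2\perp\zeta_1$ in $T$. For $\kappa$ as in Proposition 2, put $G_\kappa=(I-AA^T)dV_\kappa$. Lemma 1 and (9) give $A^T\nabla^2V_\kappa=O(s^{2\alpha-1})$ on $B(0,Ls)$. Therefore
$$\zeta_1^T\omega(\partial_1G_\kappa,\partial_2G_\kappa)\zeta_2=Q+O(s^{4\alpha-2}).$$
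Since $\omega$ takes skew-symmetric values, Proposition 2 provides $|y|\le Ls$ with
$$|\omega(\partial_1G_\kappa,\partial_2G_\kappa)(y)\zeta_1|\ge cs^{2\alpha-2}.\tag{12}$$

Suppose first that $r\le\vartheta\rho$, where $\vartheta\in(0,1)$ is a constant to be fixed. Take $\kappa=\kappa_\rho$, so that $G_\kappa=G$ and $|\nabla^jG|\le Cs^{\alpha-j}$ for $j=1,2$. Subdivide the sides of the triangle $y,\ y+\vartheta s\zeta_1,\ y+\vartheta s\zeta_2$ into steps of length at most $r/8$. Comparing $G$ with its affine approximation in (10) gives
$$\mathcal A=\vartheta^2s^2\,\omega(\partial_1G,\partial_2G)(y)+O(\vartheta^3s^{2\alpha}).$$
We fix $\vartheta$ so small that (12) yields the bound in (11).

If $r>\vartheta\rho$, then $r\ge\vartheta s$. Take $\kappa=\kappa_{r/16}*\kappa_\rho$. The matrix in (12) equals
$$\iint\partial_1\kappa_{r/16}(z)\,\partial_2\kappa_{r/16}(z')\;\omega\big(G(y-z)-G(y),\,G(y-z')-G(y)\big)\,dz\,dz'.$$
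The last factor is $\mathcal A$ for the triangle $y,\ y-z,\ y-z'$, and the weights have total absolute mass $O(r^{-2})$. Some such triangle therefore has $|\mathcal A\zeta_1|\ge cr^2s^{2\alpha-2}\ge c\vartheta^2s^{2\alpha}$.

In both cases, join $0$ to $y$ by a subdivided segment traversed in both directions. This proves the claim. Since $|\mathcal A|\le Cs^{2\alpha}$ for all these polygons, a fixed finite net of directions suffices. After decreasing $c$, we obtain a family of at most $C$ polygons such that every unit vector satisfies (11) for one of them.

*Step 2: holonomy of the sheaf.* For samples within $4Ls$ of $x_0$, use the bases
$$Y_i=\hat P_iA(A^T\hat P_iA)^{-1/2}.$$
Write $Y_i=AS_i+Z_i$, where $Z_i=(I-AA^T)Y_i$ and $S_i=(I-Z_i^TZ_i)^{1/2}$. By Lemma 2, $Z_i=O(s^\alpha)$. Across an edge, $Z_j-Z_i=O(rs^{\alpha-1})$ and $S_j-S_i=O(rs^{2\alpha-1})$. Hence
$$Y_i^TY_j-I=S_i(S_j-S_i)+Z_i^T(Z_j-Z_i)=O(rs^{2\alpha-1}).$$
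The polar factor of $I+X$ is $I+\frac12(X-X^T)+O(|X|^2)$. Since the $S_i$ are symmetric and equal to $I+O(s^{2\alpha})$,
$$O_{ij}=I+\tfrac12\omega(Z_i,Z_j)+O(rs^{4\alpha-1}).$$
The product of these matrices around a loop of at most $Cs/r$ edges is thus
$$\operatorname{Hol}=I+\tfrac12\mathcal A(Z)+O(s^{4\alpha}).\tag{13}$$

Let $x_i=\exp_{x_0}y$, and identify $T_{x_i}\mathcal M$ with $T$ by parallel transport. For $|z|\le\rho$, we have $\exp_{x_i}z=x_0+y+z+O_{\mathcal M}(s^2)$ in $\mathbb R^N$, with differential within $O_{\mathcal M}(s)$ of the inclusion. So $J(x_i)=d(\kappa_\rho*V)(y)+o(s^\alpha)$. Lemma 2 also gives $J(x_i)=Y_i(I+O(s^\alpha))+o(s^\alpha)$. Applying $I-AA^T$, we obtain
$$Z_i=G(y)+o(s^\alpha).\tag{14}$$

*Step 3: from holonomy to energy.* Perturb the vertices of each polygon to
$$y_l=\exp_{x_0}(z_l+t+t_l),\qquad|t|\le\tau s,\quad|t_l|\le\tau r,\quad t_0=t_m=0.$$
For a small constant $\tau$, consecutive vertices are within $r/3$, so the samples $\bar y_l$ form a loop in the graph. By (14),
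$$|Z(\bar y_l)-G(z_l)|\le(C\tau^\alpha+o(1))s^\alpha.$$
Both sequences have total variation $O(s^\alpha)$. We can therefore fix $\tau$ so that, by (10), (11) and (13), each vector $\zeta$ has a polygon for which $|(\operatorname{Hol}-I)\zeta|\ge cs^{2\alpha}|\zeta|$ under all these perturbations.

Let $f$ be any sheaf signal, and put $e(x,y)=|f(\bar x)-O_{\bar x\bar y}f(\bar y)|^2$. Take $\zeta=f(\bar y_0)$, which depends only on $t$. Telescoping around its loop and applying Cauchy–Schwarz gives
$$s^{4\alpha}|f(\bar y_0)|^2\le Cm\sum_le(y_l,y_{l+1}).$$

Sum the right side over the family of polygons, and average over independent uniform $t,t_1,\dots,t_{m-1}$. Each pair $(y_l,y_{l+1})$ has density at most $Cs^{-d}r^{-d}$ with respect to Riemannian volume. Therefore
$$s^{4\alpha}\int_{B(x_0,\tau s)}|f(\bar x)|^2dx\le\frac{Cs^2}{r^{d+2}}\int_{B(x_0,3Ls)}\int_{B(x,r/3)}e(x,y)\,dy\,dx.$$
Now integrate over $x_0$. Small balls have asymptotically Euclidean volume, and $w_{\bar x\bar y}\ge c$ on the domain of the right side. By (8),
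$$\mathcal E_n(f)\ge cs^{4\alpha-2}\|f\|^2\qquad\text{for every }f.$$

*Step 4: prescribing the constant.* Apply this bound to the dilated manifold $\Theta\mathcal M$, with $\Theta\ge1$, and set $\iota(x)=U(\Theta x)/\Theta$. Rescaling the radii and the operator gives
$$\lambda_1^n\ge\Theta^2c(\Theta s)^{4\alpha-2}=c\,\Theta^{4\alpha}s^{4\alpha-2}.$$
The $C^1$ distance from $\iota$ to the inclusion is $O_{\mathcal M}(a)$, uniformly in $\Theta$. Choose $a$ as small as desired, and then choose $\Theta$ with $c\,\Theta^{4\alpha}\ge\Gamma$. None of these choices depends on the scales or on the plane estimator. ∎

### C. Proof of Theorem 2

*Step 1: comparison with exact transport.* Let $\pi$ be the smooth retraction of a tubular neighborhood onto $\mathcal M\subset\mathbb R^N$. The map $\iota\circ\pi$ has a smooth pullback metric. Mollify it at scale $s$ with a smooth even kernel, restrict to $\mathcal M$, and call the differential $B$. Lemma 1 and (9), in normal coordinates, give
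$$B=d\iota+O(s^\alpha),\qquad\nabla B=O(s^{\alpha-1}),\qquad B^T\nabla B=O(s^{2\alpha-1}).$$

Put $\beta=rs^{2\alpha-1}$. Along an edge, identify the tangent spaces by the Levi-Civita transport $\mathsf P_{ij}$. Integration along the geodesic gives $B_j-B_i=O(rs^{\alpha-1})$ and $B_i^TB_j=B_i^TB_i+O(\beta)$.

Let $X_i=\hat P_iB_i$ and $H_i=B_i-X_i$. By Lemma 2, $H_i=O(s^\alpha)$ and $H_j-H_i=O(rs^{\alpha-1})$. Since $H_i^TB_i=H_i^TH_i$, each of $H_i^TB_j$, $B_i^TH_j$ and $H_i^TH_j$ equals $H_i^TH_i+O(\beta)$. Hence
$$X_i^TX_j=X_i^TX_i+O(\beta)=X_j^TX_j+O(\beta),$$
where the second equality follows by exchanging $i$ and $j$.

In the bases $X_i(X_i^TX_i)^{-1/2}=d\iota(x_i)+O(s^\alpha)$, we conclude that $O_{ij}=\mathsf P_{ij}+O(\beta)$. Let $\mathcal E_n^\circ$ be the form (8) with $\mathsf P_{ij}$ in place of $O_{ij}$. Then
$$\big|\mathcal E_n(f)^{1/2}-\mathcal E_n^\circ(f)^{1/2}\big|\le Cs^{2\alpha-1}\|f\|.\tag{15}$$

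For smooth $F$, Taylor expansion in (8) gives
$$\mathcal E_n^\circ\big((F(x_i))_i\big)\to\int|\nabla F|^2d\mu.\tag{16}$$
Item 1 follows from (15), (16) and min–max on the span of the first $j$ eigenfields.

*Step 2: compactness.* Extend a sheaf signal $f$ to a field $f^\sharp$ by parallel transport from $x_i$ to $\mathcal C_i$. We write $f_n\to F$ when $f_n^\sharp\to F$ in $L^2$. Suppose that $\|f_n\|^2+\mathcal E_n^\circ(f_n)$ is bounded, and put
$$D_n(x,z)=r^{-1}\big(\mathsf Pf_n^\sharp(\exp_xrz)-f_n^\sharp(x)\big),$$
where $\mathsf P$ transports back to $x$. Geodesic quadrilaterals of diameter $O(r)$ have holonomy $I+O(r^2)$. So, for each $b<1$,
$$k_2^{-1}\int_{\mathcal M}\int_{|z|\le b}k(|z|)\,|D_n|^2\,dz\,d\mu\le\mathcal E_n^\circ(f_n)+o(1).\tag{17}$$

In local frames, (17) shows that mollifying $f_n^\sharp$ at a small multiple of $r$ changes it by $O(r)$ in $L^2$ and gives a bounded sequence in $H^1$. By Rellich's theorem, a subsequence converges to some $F\in H^1$.

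The geodesic flow preserves $dz\,d\mu$, so the difference quotient can be moved onto a smooth test section. This shows that $D_n$ converges weakly to $\nabla_zF$. Lower semicontinuity in (17), followed by $b\uparrow1$, gives
$$\int|\nabla F|^2d\mu\le\liminf\mathcal E_n^\circ(f_n)\tag{18}$$
along that subsequence.

*Step 3: filters and networks.* Let $\alpha>1/2$. By (15), the compactness statement, (16) and (18) all hold for $\mathcal E_n$. Min–max gives $\lambda_j^n\to\lambda_j$.

Suppose $f_n\to F$. The signal $(I-\Delta_n)^{-1}f_n$ minimizes $\mathcal E_n(g)+\|g-f_n\|^2$, with the weighted norm of Appendix A. By (16), (18) and the density of smooth fields in $H^1$, every limit point minimizes the corresponding continuum functional. Thus
$$(I-\Delta_n)^{-1}f_n\to(I-\Delta)^{-1}F.$$
Polynomials in $(1+\lambda)^{-1}$ are uniformly dense among our frequency responses, so $\mathbf h(\Delta_n)f_n\to\mathbf h(\Delta)F$. An equivariant Lipschitz $\sigma$ commutes with $\sharp$ and preserves $L^2$ convergence. Induction over the layers gives $\Psi(\Delta_n,\Omega_nF)\to\Psi(\Delta,F)$.

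Finally, $\Omega_nG\to G$ in probability for every fixed $G\in L^2$. This is immediate for continuous $G$, and extends by density because $\mathbb E\|\Omega_nG\|^2\le\|G\|_{L^2}^2$. Taking $G=\Psi(\Delta,F)$ proves item 2.

For scalar signals there is no transport error. Equation (16) and Steps 2 and 3 then apply to the trivial line bundle for every $\alpha>0$, which proves item 3. ∎

## References

[1] C. Battiloro, Z. Wang, H. Riess, P. Di Lorenzo and A. Ribeiro, "Tangent bundle convolutional learning: from manifolds to cellular sheaves and back," arXiv:2303.11323.

[2] A. Singer and H.-T. Wu, "Vector diffusion maps and the connection Laplacian," *Comm. Pure Appl. Math.*, 2012.

[3] A. Singer and H.-T. Wu, "Spectral convergence of the connection Laplacian from random samples," *Inf. Inference*, 2017.

[4] D. Burago, S. Ivanov, Y. Kurylev and J. Lu, "Approximations of the connection Laplacian spectra," *Math. Z.*, 2022.

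[5] K. Tandon, J. Gould, T. Bhatia, F. Dominici, A. Ribeiro and C. Battiloro, "Consistent geometric deep learning via Hilbert bundles and cellular sheaves," arXiv:2605.06395.

[6] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, 1954.

[7] A. Källén, "Isometric embedding of a smooth compact manifold with a metric of low regularity," *Ark. Mat.*, 1978.

[8] M. Lewicka and H. Li, "Flexibility of the isometric immersion system in arbitrary dimension and codimension and the energy scaling of prestrained thin films," arXiv:2607.15838.

[9] C. De Lellis and D. Inauen, "$C^{1,\alpha}$ isometric embeddings of polar caps," arXiv:1809.04161.

[10] W. Cao and D. Inauen, "Rigidity and flexibility of isometric extensions," arXiv:2010.00418.

[11] M. Lewicka, "The Monge–Ampère system: convex integration in arbitrary dimension and codimension," arXiv:2210.04363.

[12] P. Constantin, W. E and E. S. Titi, "Onsager's conjecture on the energy conservation for solutions of Euler's equation," *Comm. Math. Phys.*, 1994.

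[13] S. Conti, C. De Lellis and L. Székelyhidi Jr., "$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings," in *Nonlinear Partial Differential Equations*, Abel Symposia 7, 2012.

[14] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, 2018.

[15] W. Ballmann, J. Brüning and G. Carron, "Eigenvalues and holonomy," *Int. Math. Res. Not.*, 2003.

[16] A. S. Bandeira, A. Singer and D. A. Spielman, "A Cheeger inequality for the graph connection Laplacian," *SIAM J. Matrix Anal. Appl.*, 2013.

[17] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, 1956.
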